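# The Generalized Cheeger Inequality: A Short Proof by Random Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalized Cheeger inequality of Cucuringu, Koutis, Chawla, Miller and Peng, including its guarantee for the sweep cut. The proof applies one Cauchy–Schwarz estimate twice: first with the vector centered at its mean, then with the vector centered at a random vertex. It yields the stated constant $1/4$, whereas the estimates in the original argument multiply to $1/8$. An example shows that $1/4$ cannot be improved.

## 1 Introduction

Constrained clustering asks for a cut that is light in a graph $G$ of must-link constraints and heavy in a graph $H$ of cannot-link constraints. Cucuringu et al. [CKC+16] relax this task to the eigenvalue problem $L_Gx=\lambda L_Hx$. Their theoretical guarantee is a generalized Cheeger inequality, which bounds the quality of the cut obtained by thresholding $x$.

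The original proof splits the vertices by sign and the edges of each graph into two classes. It then sorts and telescopes on each side, and recombines the resulting ratios.

The proof given here treats all edges alike. Its only ingredients are (i) the usual Cauchy–Schwarz estimate for threshold cuts, with a center that may be random, and (ii) an identity about three points on a line. It uses no eigenvectors, no median and no earlier form of Cheeger's inequality. It also recovers a factor of two that the original argument needs in order to reach its stated constant.

## 2 Problem definition

All graphs are undirected and loopless, with nonnegative weights, on one finite vertex set $V$. Sums over $uv$ range over unordered pairs. For a graph $F$ with weights $w_F$, the Laplacian satisfies
$$x^TL_Fx=\sum_{uv}w_F(u,v)(x_u-x_v)^2 .$$
We write $cut_F(S)$ for the weight of the edges between $S$ and its complement, and set
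$$\phi(G,F)=\min_{S:\ cut_F(S)>0}\frac{cut_G(S)}{cut_F(S)} .$$

Let $d$ be the degree vector of $G$, and let $vol(S)=\sum_{u\in S}d_u$. The **demand graph** $K$ has weights $w_K(u,v)=d_ud_v/vol(V)$. We assume $vol(V)>0$, so that $K$ is defined.

The **sweep cuts** of a vector $x$ are the sets $S_t=\{u: x_u\le t\}$. A *Cheeger sweep* returns the one with the smallest ratio $cut_G/cut_H$. The problem is to bound this ratio in terms of $x^TL_Gx/x^TL_Hx$.

## 3 Re-thinking the center

The sums in the original proof can be written compactly as $\sum_{uv}w_F(u,v)\,|s(x_u)-s(x_v)|$, where $s(t)=t|t|$ is the **signed square**. For all real $a,b$,
$$\tfrac12(a-b)^2\ \le\ |s(a)-s(b)|\ \le\ |a-b|\,(|a|+|b|). \tag{1}$$
Indeed, if $ab\ge0$ then the last two terms are equal, and $|a|+|b|\ge|a-b|$. If $ab<0$, the three terms are $\frac12(|a|+|b|)^2$, $a^2+b^2$ and $(|a|+|b|)^2$.

The left inequality costs a factor of two. The original proof pays it once for $H$ and once for $K$, since it treats $K$ as an arbitrary graph. But $K$ has more structure:

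> *The endpoints of a random demand edge are independent. If the center is a third independent sample, the three points are exchangeable.*

**Our approach.** For $H$ we use $s(x_u)$ as before. For $K$ we use $s(x_u-Z)$, where $Z$ is the value of $x$ at a vertex sampled in proportion to its degree. Exchangeability then replaces the lossy inequality by an identity.

## 4 Related Work

The closest work is the preprint of Koutis, Miller and Peng [KMP14], whose theorem and proof reappear in [CKC+16]. The last step of that proof multiplies a prefactor $\frac12$ by the lower bounds $\frac12\phi(G,H)$ and $\frac12\phi(G,K)$. As written it therefore gives $1/8$, although $1/4$ is stated. We know of no earlier proof of the constant $1/4$.

The combination of threshold cuts with Cauchy–Schwarz is classical [Chu97]. Using the signed square amounts to drawing the threshold with density proportional to $|t|$, a device familiar from Trevisan's expositions of Cheeger's inequality. Lemma 6.1 is an averaged form of this argument. Varying the center goes back to Lawler and Sokal [LS88], who optimize over a deterministic shift.

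Several works bound the second eigenvalue $\lambda_2$ of the normalized Laplacian in terms of $\phi(G,K)$. Lawler and Sokal obtain $\lambda_2\ge\phi(G,K)^2/8$, and Montenegro [Mon07] obtains $\lambda_2\ge\phi(G,K)^2/4$ using evolving sets. Substituted for inequality (3) below, these would give the theorem only with the constants $1/8$ and $1/(4\sqrt2)$.

Inequality (3) itself amounts to $\lambda_2\ge\phi(G,K)^2/2$. That bound is stated without proof in Sherlock's notes [She18, eq. (6)], with a reference to Diaconis and Stroock [DS91]. The bound we know from [DS91] is the weaker $\lambda_2\ge h^2/2$, where the ordinary conductance $h$ satisfies $h\le\phi(G,K)\le2h$. We prove (3) in full.

Finally, the computation of $\mathbb E\,|X-Z||Y-Z|$ from the gaps between three independent samples appears in the study of Gini's mean difference [Lom52, ERV17]. Lemma 6.2 is a calculation of the same kind.

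## 5 A generalized Cheeger inequality

The following is the theorem of [CKC+16], with the guarantee for the sweep written out.

**Theorem 5.1.** *Let $G$ and $H$ be weighted graphs on $V$, and let $d$ and $K$ be the degree vector and the demand graph of $G$. Suppose that $x^Td=0$ and $x^TL_Hx>0$. Then a Cheeger sweep on $x$ returns a set $S$ with*
$$\frac{x^TL_Gx}{x^TL_Hx}\ \ge\ \frac14\,\phi(G,K)\,\frac{cut_G(S)}{cut_H(S)}\ \ge\ \frac14\,\phi(G,K)\,\phi(G,H).$$

The condition $x^TL_Hx>0$ only says that the left side is defined.

## 6 Proof of the Generalized Cheeger Inequality

For a real random variable $Z$ with finitely many values, called the *center*, define
$$g(t)=\mathbb E\,|t-Z|,\qquad \delta_{uv}=\mathbb E\,\big|s(x_u-Z)-s(x_v-Z)\big| .$$
Throughout, $Q=x^TL_Gx$.

**Lemma 6.1.** *Let $F$ be a graph, and let $\gamma\ge0$ satisfy $\gamma\, cut_F(S_t)\le cut_G(S_t)$ for all $t$. Then, for any center $Z$,*
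$$\gamma\sum_{uv}w_F(u,v)\,\delta_{uv}\ \le\ \Big(2Q\sum_u d_u\,g(x_u)^2\Big)^{1/2}.$$

**Proof.** Since $s'(t)=2|t|$, the number $\delta_{uv}$ is the integral of $2g$ over the interval between $x_u$ and $x_v$. This interval consists of the thresholds $t$ for which $S_t$ separates $u$ from $v$. Hence
$$\sum_{uv}w_F(u,v)\,\delta_{uv}=\int_{\mathbb R}2g(t)\,cut_F(S_t)\,dt,$$
and the same holds for $G$. Using the hypothesis, the right half of (1), and Cauchy–Schwarz, in that order, we get
$$
\begin{aligned}
\gamma\sum_{uv}w_F(u,v)\,\delta_{uv}
&\le\sum_{uv}w_G(u,v)\,\delta_{uv}\\
&\le\sum_{uv}w_G(u,v)\,|x_u-x_v|\,\big(g(x_u)+g(x_v)\big)\\
&\le\Big(Q\sum_{uv}w_G(u,v)\big(g(x_u)+g(x_v)\big)^2\Big)^{1/2}.
\end{aligned}
$$
The last sum is at most $2\sum_u d_u\,g(x_u)^2$, because $(a+b)^2\le2a^2+2b^2$. $\square$

**Lemma 6.2.** *If $X,Y,Z$ are independent and identically distributed with mean zero, then*
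$$\mathbb E\,\big|s(X-Z)-s(Y-Z)\big|=\mathbb E\,Z^2+\mathbb E\,g(Z)^2 .$$

**Proof.** Put $a=X-Z$ and $b=Y-Z$. Take three points on the line with consecutive gaps $p,q\ge0$, and let $r=p+q$. Let each point in turn play the role of $Z$, with the other two as $X$ and $Y$ in either order:
$$
\begin{array}{l|c|c|c}
Z & a,\ b & |s(a)-s(b)| & ab+|ab|\\ \hline
\text{left} & p,\ r & r^2-p^2 & 2pr\\
\text{middle} & -p,\ q & p^2+q^2 & 0\\
\text{right} & -r,\ -q & r^2-q^2 & 2qr
\end{array}
$$
Each of the last two columns sums to $2r^2$. As $X,Y,Z$ are exchangeable, it follows that
$$\mathbb E\,|s(a)-s(b)|=\mathbb E\,ab+\mathbb E\,|ab| .$$
Given $Z$, the variables $a$ and $b$ are independent, each with mean $-Z$ and mean absolute value $g(Z)$. So $\mathbb E\,ab=\mathbb E\,Z^2$ and $\mathbb E\,|ab|=\mathbb E\,g(Z)^2$. $\square$

**Proof of Theorem 5.1.** Since $x^TL_Hx>0$, some sweep cut has positive weight in $H$. Let $\beta$ be the smallest ratio $cut_G/cut_H$ among such cuts. Let $\alpha=\phi(G,K)$ and $N=\sum_u d_ux_u^2$.

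First take $Z=0$, so that $g(t)=|t|$. Lemma 6.1 with $F=H$, together with the left half of (1), gives
$$\tfrac12\,\beta\;x^TL_Hx\ \le\ \sqrt{2QN}. \tag{2}$$

Next let $X,Y,Z$ be the values of $x$ at three independent vertices, each equal to $u$ with probability $d_u/vol(V)$. They have mean zero because $x^Td=0$. For this center $Z$, put $M=\sum_u d_u\,g(x_u)^2$. By Lemma 6.2,
$$\sum_{uv}w_K(u,v)\,\delta_{uv}=\frac{vol(V)}2\;\mathbb E\,\big|s(X-Z)-s(Y-Z)\big|=\frac{N+M}2\ \ge\ \sqrt{NM}.$$
Lemma 6.1 with $F=K$ now gives $\alpha\sqrt{NM}\le\sqrt{2QM}$, and so
$$\alpha\sqrt N\ \le\ \sqrt{2Q}. \tag{3}$$
(If $M=0$ then $N=0$, since $g(t)\ge|t-\mathbb EZ|=|t|$, and (3) is trivial.)

Multiplying (2) by $2\alpha$ and applying (3), we obtain $\alpha\beta\;x^TL_Hx\le4Q$. This is the first inequality of the theorem. The second holds because $\beta\ge\phi(G,H)$. $\square$

## 7 A tight example

This section is not needed for the proof. It shows that no constant larger than $1/4$ is possible.

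Fix $0<\rho<1$, put $\theta=\rho^2$, and let $V=\{-n,\dots,n\}$. For $1\le i\le n$, the path $G$ has the two edges $\{i-1,i\}$ and $\{-i+1,-i\}$ of weight $\theta^i$, and $H$ has the edge $\{-i,i\}$ of weight $(1-\theta)\theta^i$.

**The cuts.** Given a cut, charge each cut edge of $H$ to a cut edge of $G$ lying between its endpoints. An edge of weight $\theta^j$ receives at most $\sum_{i\ge j}(1-\theta)\theta^i\le\theta^j$. Thus $\phi(G,H)\ge1$.

Now let $S$ be the side of a cut that avoids $0$, and split it into maximal intervals. An interval whose vertex nearest to $0$ is $\pm j$ has volume at most $\theta^j(1+\theta)/(1-\theta)$. The edge leaving it toward $0$ is cut and has weight $\theta^j$. Since $cut_K(S)\le vol(S)$, we get $\phi(G,K)\ge(1-\theta)/(1+\theta)$.

**The vector.** Let $x_{\pm i}=\pm(\rho^{-i}-1)$ for $0\le i\le n$. Then $x^Td=0$ by symmetry, and
$$x^TL_Gx=2n(1-\rho)^2,\qquad x^TL_Hx=4(1-\rho^2)\sum_{i=1}^n(1-\rho^i)^2 .$$
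Therefore
$$\frac{x^TL_Gx\,/\,x^TL_Hx}{\phi(G,K)\,\phi(G,H)}\ \le\ \frac{1+\rho^2}{2(1+\rho)^2}\cdot\frac{n}{\sum_{i=1}^n(1-\rho^i)^2}.$$
The right side tends to $1/4$ as $n\to\infty$ and then $\rho\to1$.

## 8 Final Remarks

One estimate, used with two centers, proves the generalized Cheeger inequality with its optimal constant. The random center appears only in the analysis, and the algorithm remains the ordinary sweep.

The proof examines only the sweep cuts of $x$. Consequently $\phi(G,K)$ may be replaced in Theorem 5.1 by any $\alpha\ge0$ such that $cut_G(S_t)\ge\alpha\,cut_K(S_t)$ for all $t$. The best such $\alpha$ is at least $\phi(G,K)$, and it can be computed during the same sweep.
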